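# Cliques are asymptotically extremal for boolean quadric volumes at given maximum degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Skipper found that the boolean quadric polytope $\mathscr P(G)\subset\mathbb R^d$ nearly fills its standard relaxation $\mathscr Q(G)$ when $G$ is a long cycle, but not when $G$ is a disjoint union of triangles. We ask which graphs are worst in general. (i) As $\Delta\to\infty$, the infimum of $(\operatorname{vol}\mathscr P(G)/\operatorname{vol}\mathscr Q(G))^{1/d}$ over all graphs of maximum degree at most $\Delta$, with any number of vertices, is $(1+o(1))\sqrt{\pi\sqrt e/(2\Delta)}$. The clique $K_{\Delta+1}$ attains this value up to a factor $1+o(1)$, and it is extremal in the same sense for the volume roots of $\mathscr P(G)$ and of the cut polytope. (ii) For the semidefinite relaxation of the cut polytope, we prove an exact volume inequality in terms of the degree sequence, with equality only for disjoint unions of cliques. (iii) For every graph, we determine the volume root of $\mathscr P(G)$ up to an absolute constant factor.

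*Keywords:* volume, boolean quadric polytope, cut polytope, elliptope, extremal graph theory, second moment method

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m\ge1$ edges, and put $d:=n+m$. The *boolean quadric polytope* $\mathscr P(G)\subset\mathbb R^{V\cup E}$ is the convex hull of the 0/1 points $(x,y)$ with $y_{uv}=x_ux_v$ on every edge [18]. Its standard relaxation $\mathscr Q(G)$ consists of the points of $[0,1]^{V\cup E}$ satisfying
$$x_u+x_v-1\le y_{uv}\le\min(x_u,x_v)\qquad(uv\in E).$$
We also need two bodies in $\mathbb R^E$. The *cut polytope*, in sign coordinates, is
$$\mathscr C(G):=\operatorname{conv}\{(z_uz_v)_{uv\in E}:z\in\{\pm1\}^V\}.$$
Its semidefinite relaxation is the *elliptope* $\mathscr E(G)$, the set of vectors $(X_{uv})_{uv\in E}$ with $X\succeq0$ of unit diagonal.

Lee and Morris [16] proposed comparing relaxations by volume, taking the root that matches the dimension. Ko, Lee and Steingrímsson [14] computed $\operatorname{vol}\mathscr Q(K_n)$ and asked how $\mathscr P(K_n)$ compares. Lee and Skipper [17] turned to sparse graphs. In degree two, they showed that $\mathscr Q$ is an excellent model for a long cycle and a poor one for many triangles. Lee [15] recently gave a polynomial-time algorithm for $\operatorname{vol}\mathscr P(G)$ on series-parallel graphs, and bounded the volume cut off by the inequalities of a single cycle.

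The complete graph has also been settled. Avis, Devroye and Deza [2] observed that the arcsine map of [11] gives $\operatorname{vol}\mathscr C(K_n)\ge(2/\pi)^{\binom n2}\operatorname{vol}\mathscr E(K_n)$. Hansen [12] then proved that $\operatorname{vol}\mathscr C(K_n)/\operatorname{vol}\mathscr E(K_n)\to1$. For optimal values rather than volumes, the worst-case gap between $\mathscr Q$ and $\mathscr P$ on $n$ vertices has order $\sqrt n$ [4].

These results leave open how poor $\mathscr Q(G)$ can be, in volume, on a general graph of given degree. The triangles of [17] suggest that cliques are the worst case, as they are for counting independent sets [7, 21]. Put
$$\gamma:=\sqrt{2\pi\sqrt e}\approx3.2186 .$$
Our main result (Theorem 13 and Corollary 14) says that, as $\Delta\to\infty$, every graph of maximum degree at most $\Delta$ satisfies
$$\operatorname{vol}(\mathscr C(G))^{1/m}\ge(1-o(1))\frac{\gamma}{\sqrt\Delta},\qquad \left(\frac{\operatorname{vol}\mathscr P(G)}{\operatorname{vol}\mathscr Q(G)}\right)^{1/d}\ge(1-o(1))\frac{\gamma}{2\sqrt\Delta}.$$
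The error terms depend only on $\Delta$, and $K_{\Delta+1}$ gives asymptotic equality. We do not prove that $K_{\Delta+1}$ is the exact minimizer for a fixed $\Delta$. For the elliptope we do prove an exact statement (Theorem 3).

Passing from the elliptope to the cut polytope by the arcsine map loses a factor $2/\pi$ per edge, and the main work is to recover that factor. Like [12], we approximate a random positive semidefinite matrix by a weighted average of matrices $zz^\top$. For $K_n$ itself, the conclusion of [12] is sharper than ours. Our argument, however, has to work without the symmetry of $K_n$, and with $n$ arbitrarily large compared with $\Delta$.

The next lemma lets us work with $\mathscr C(G)$ throughout.

**Lemma 1.** *For every $\theta\in(0,1)$, both $4^m\operatorname{vol}\mathscr P(G)/\operatorname{vol}\mathscr C(G)$ and $2^m\operatorname{vol}\mathscr Q(G)$ lie in $[\theta^n(1-\theta)^m,\,1]$.*

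*Proof.* The substitution $z=2x-1$ induces an affine map, of determinant $2^n4^m$, from $\mathscr P(G)$ onto the convex hull $\hat{\mathscr P}$ of the points $((z_v),(z_uz_v))$. The body $\hat{\mathscr P}$ lies in $[-1,1]^V\times\mathscr C(G)$, projects onto $[-1,1]^V$, and contains $\{0\}\times\mathscr C(G)$. By convexity, its fiber over each point of $[-\theta,\theta]^V$ contains a translate of $(1-\theta)\mathscr C(G)$. This proves the first claim.

By [17, §2], $2^m\operatorname{vol}\mathscr Q(G)=\int_{[0,1]^V}\prod_{uv\in E}\min(x_u,x_v)\,dx$. The integrand is at most $1$, and it is at least $(1-\theta)^m$ on $[1-\theta,1]^V$. ∎

In §2, we prove the exact inequality for elliptopes. In §3, we estimate the volume for every graph, up to a constant factor per dimension. In §4, we carry out a second-moment argument on graphs with a layered structure. In §5, we deduce the main result, and §6 lists open problems.

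We write $d_v$ for the degree of $v$, and $|\cdot|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. Logarithms are natural, and $\mathbb R^0$ has volume $1$. Powers and products of vectors are taken coordinatewise. We use the Bernstein and Gaussian concentration inequalities and standard net bounds as in [23].

## 2. Elliptopes

If $g$ is a centered Gaussian vector with correlation matrix $X$, then $\mathbb E[\operatorname{sgn}(g_u)\operatorname{sgn}(g_v)]=\frac2\pi\arcsin X_{uv}$. So $\frac2\pi\arcsin$, applied coordinatewise, maps $\mathscr E(G)$ into $\mathscr C(G)$. Its derivative is at least $2/\pi$, and therefore, as in [2],
$$(2/\pi)^m\operatorname{vol}\mathscr E(G)\le\operatorname{vol}\mathscr C(G)\le\operatorname{vol}\mathscr E(G).\tag{1}$$

Order the vertices, and let $L$ be a lower-triangular matrix whose off-diagonal entries vanish outside $E$. For an edge $uv$ with $u<v$,
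$$(LL^\top)_{vu}=L_{vu}L_{uu}+\sum_{w<u}L_{vw}L_{uw}.\tag{2}$$
Let $k_v$ be the number of neighbors that precede $v$, and define
$$I(k,j):=\int_{l\in\mathbb R^k,\ |l|<1}(1-|l|^2)^{(j-k)/2}\,dl=\pi^{k/2}\,\frac{\Gamma(1+(j-k)/2)}{\Gamma(1+j/2)} .$$

**Lemma 2.** *For every ordering, $\operatorname{vol}\mathscr E(G)\ge\prod_vI(k_v,d_v)$. Equality holds when $G$ is complete.*

*Proof.* Let the off-diagonal part $l_v$ of row $v$ range over the open unit ball of $\mathbb R^{k_v}$, and put $L_{vv}:=(1-|l_v|^2)^{1/2}$. Then $LL^\top$ has unit diagonal.

List the entries of $L$ row by row. By (2), the map from $(l_v)_v$ to the edge entries of $LL^\top$ is triangular and injective, with Jacobian $\prod_uL_{uu}^{d_u-k_u}$. Integrating gives the bound. For a complete graph, Cholesky factorization shows that the image is the interior of $\mathscr E(G)$. ∎

The equality case is the known formula for the volume of the set of correlation matrices [13]. With Stirling's formula, it gives
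$$\operatorname{vol}(\mathscr E(K_{\Delta+1}))^{1/\binom{\Delta+1}2}=(1+o(1))\,\gamma/\sqrt\Delta .\tag{3}$$

Averaging over orderings, as in Radhakrishnan's proof of Bregman's theorem [20], yields an exact extremal result.

**Theorem 3.** *For every graph $G$,*
$$\operatorname{vol}\mathscr E(G)\ge\prod_{v\in V}\operatorname{vol}(\mathscr E(K_{d_v+1}))^{1/(d_v+1)},$$
*with equality if and only if $G$ is a disjoint union of cliques.*

*Proof.* In a uniformly random ordering, $k_v$ is uniform on $\{0,\dots,d_v\}$. So the mean of $\log I(k_v,d_v)$ is $\frac1{d_v+1}\log\operatorname{vol}\mathscr E(K_{d_v+1})$, and Lemma 2 gives the inequality. Volumes multiply over components, so unions of cliques give equality.

Any other graph has an induced path $u,v,w$. Place these three vertices last, in the order $v,u,w$ or in the order $u,v,w$. The two resulting bounds have ratio $\Gamma(2)/\Gamma(3/2)^2\ne1$. Hence the best ordering beats the average. ∎

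We will also need to control the effect of deleting edges.

**Lemma 4.** *Let $G$ have maximum degree at most $\Delta$. For $F\subseteq E$ and $\theta\in(0,1)$,*
$$\operatorname{vol}\mathscr C(G)\ge(1-\theta)^m\Big(\frac{\theta}{3\sqrt\Delta}\Big)^{|F|}\operatorname{vol}\mathscr C(G-F).$$

*Proof.* For a graph $H$ of maximum degree at most $\Delta$, let $\mathscr S(H)$ be the set of positive definite matrices with unit diagonal that vanish on the non-edges of $H$. Put $J(H):=\int_{\mathscr S(H)}\det(X)^{\Delta/2}dX$, and let $\mathbb E_H$ refer to the corresponding probability measure.

Fix a vertex $v$ with $k$ neighbors. Let $X'$ be $X$ with row and column $v$ deleted, and let $B$ be the principal submatrix of $X'^{-1}$ on the neighbors of $v$. Write the $k$ free entries of row $v$ as $B^{-1/2}l$. Then
$$\det X/\det X'=1-|l|^2=1/(X^{-1})_{vv}.$$
So $l$ has density proportional to $(1-|l|^2)^{\Delta/2}$ on the unit ball, and a beta integral gives $\mathbb E_H(X^{-1})_{vv}=1+k/\Delta\le2$. This holds for every $H$ and $v$. Moreover,
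$$\frac{J(H)}{J(H-v)}=\mathbb E_{H-v}\big[\det(B)^{-1/2}\big]\int_{|l|<1}(1-|l|^2)^{\Delta/2}dl .$$
The first factor is at least $2^{-k/2}$, by the inequalities of Hadamard and Jensen. On the cube $\|l\|_\infty\le(2\Delta)^{-1/2}$ the integrand is at least $2^{-k/2}$, so the second factor is at least $\Delta^{-k/2}$. Since $\det X\le1$, induction gives $\operatorname{vol}\mathscr S(H)\ge J(H)\ge(2\Delta)^{-|E(H)|/2}$.

Take $H=(V,F)$ and apply the arcsine map, which fixes $0$. It follows that the section $\mathscr C(G)\cap\mathbb R^F$ has volume at least $(3\sqrt\Delta)^{-|F|}$. By convexity, the fiber of $\mathscr C(G)$ over each point of $(1-\theta)\mathscr C(G-F)$ contains a translate of $\theta$ times this section. ∎

## 3. Arbitrary graphs

Split one unit of load from each edge between its two ends, and let $\rho_v$ be the total that $v$ receives. Define
$$\rho(G):=\min\prod_v\rho_v^{\,\rho_v/m},$$
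where the minimum is over all splittings and $0^0:=1$. The optimal loads form a lexicographically optimal base in the sense of Fujishige [10]. For a $\Delta$-regular graph, $\rho(G)=\Delta/2$.

**Theorem 5.** *For every graph $G$ with $m\ge1$ edges,*
$$\frac{\sqrt2}{\pi}\le\sqrt{\rho(G)}\;\operatorname{vol}(\mathscr C(G))^{1/m}\le\sqrt{4\pi e\log2}.$$

*Proof.* Discard isolated vertices and fix an optimal splitting. An edge sends no load to an end whose load strictly exceeds that of the other end, since a small transfer would lower the objective. In particular, all loads are positive.

Let $\alpha_1>\dots>\alpha_p$ be the distinct loads. Let $V_j$ be the set of vertices of load $\alpha_j$, and let $E_j$ be the set of edges whose smaller end load is $\alpha_j$. Then $|E_j|=\alpha_j|V_j|$ and $\rho(G)^m=\prod_j\alpha_j^{|E_j|}$.

*Lower bound.* List the classes in the order $V_1,\dots,V_p$. If $\emptyset\ne U\subseteq V_j$, the edges from $U$ to $U\cup V_1\cup\dots\cup V_{j-1}$ send all their load to $U$. So some vertex of $U$ meets at most $2\alpha_j$ of them. Placing such a vertex last and repeating, we obtain an ordering with $k_v\le2\alpha_j$ on $V_j$. It also has $\sum_{v\in V_j}k_v=|E_j|$.

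Restricting the integral to $\|l\|_\infty\le(2k)^{-1/2}$ shows that $I(k,j)\ge(2/k)^{k/2}2^{-(j-k)/2}$. Since $\sum k_v=\sum(d_v-k_v)=m$, Lemma 2 gives
$$\operatorname{vol}\mathscr E(G)\ge\prod_vk_v^{-k_v/2}\ge(2\rho(G))^{-m/2}.$$
Now apply (1).

*Upper bound.* Let $g\in\mathbb R^E$ be standard Gaussian. Urysohn's inequality [19] states that a convex body $K\subset\mathbb R^m$ has
$$\operatorname{vol}(K)^{1/m}\le\omega_m^{1/m}\,\frac{\mathbb E\max_{x\in K}g^\top x}{\mathbb E|g|},$$
where $\omega_m$ is the volume of the unit ball. The bounds $\omega_m\le(2\pi e/m)^{m/2}/\sqrt{\pi m}$ and $\mathbb E|g|\ge m/\sqrt{m+1}$ give $\omega_m^{1/m}/\mathbb E|g|\le\sqrt{2\pi e}/m$.

Scale the coordinates in $E_j$ by $\sqrt{\alpha_j}$. Put $H_j(z):=\sqrt{\alpha_j}\sum_{uv\in E_j}g_{uv}z_uz_v$ and $b:=\sqrt{2\log2}$. It suffices to show that $\mathbb E\max_z\sum_jH_j(z)\le bm$.

We argue as for Derrida's generalized random energy model [8]. Let $\beta_j:=b/\alpha_j$, which increases with $j$. For fixed signs on $V_1\cup\dots\cup V_{j-1}$, let $Y_j$ be the maximum of $H_j+\dots+H_p$ over the remaining signs. We claim that
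$$\beta_j^{-1}\log\mathbb Ee^{\beta_jY_j}\le b\sum_{i\ge j}|E_i| .$$
Use downward induction, starting from $Y_{p+1}=0$. Bound the maximum over the signs on $V_j$ by a sum, and note that $H_j$ is independent of $Y_{j+1}$. The left side is then at most
$$\frac{|V_j|\log2}{\beta_j}+\frac{\beta_j\alpha_j|E_j|}2+b\sum_{i>j}|E_i|,$$
where the last term uses $\beta_j\le\beta_{j+1}$ and Jensen's inequality. Each of the first two terms equals $b|E_j|/2$, which proves the claim. The case $j=1$ and Jensen's inequality give $\mathbb EY_1\le bm$. ∎

Lemma 1 with $\theta=1/2$ transfers this to the boolean quadric polytope.

**Corollary 6.** *For every graph $G$ with $m\ge1$ edges, both $\operatorname{vol}(\mathscr P(G))^{1/d}$ and $(\operatorname{vol}\mathscr P(G)/\operatorname{vol}\mathscr Q(G))^{1/d}$ are within an absolute constant factor of $\rho(G)^{-m/(2d)}$.*

## 4. Layered graphs

Call a graph *$(\ell,k)$-layered* if its vertex set is partitioned into $\ell\ge2$ independent sets $V_0,\dots,V_{\ell-1}$, and each vertex has exactly $k$ neighbors in every layer but its own. Put $D:=k\ell\le n$, and put $t_v:=i/\ell$ for $v\in V_i$.

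Let $A_{vu}:=1/D$ if $u$ is a neighbor of $v$ in a lower layer, and $A_{vu}:=0$ otherwise. Row $v$ of $A$ sums to $t_v$, each column sums to at most $1$, and $\|A\|_F^2\le n/D$.

Let $L$ be the random lower-triangular matrix with $L_{vv}:=\sqrt{1-t_v}$ and independent off-diagonal entries $L_{vu}\sim N(0,A_{vu})$. We will show that, with probability at least $e^{-n}$, the matrix $LL^\top$ is close in trace norm to an average of matrices $zz^\top$ with $z\in\{\pm1\}^V$.

To do so, we weight each $z$ by the Gaussian likelihood of $\xi=L^{-1}z$. We then show that two independent samples overlap essentially no more than two Gaussian vectors would, which forces the covariance of $\xi$ to be near the identity. The calculation resembles the second-moment method for the symmetric binary perceptron [1]. The local overlaps are handled by a low-complexity net, in the manner of [3, 6].

In this section, $C$ denotes constants that depend only on $\ell$. The parameter $\delta\in(0,1/2]$ is sufficiently small in terms of $\ell$. The symbol $o(\cdot)$ refers to $k\to\infty$ with $\ell$ and $\delta$ fixed, uniformly over the graph.

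Write $\phi_\Sigma$ for the centered Gaussian density with variance or covariance $\Sigma$, and $\phi:=\phi_1$. For $|c|<1$, put $R_c:=\begin{pmatrix}1&c\\c&1\end{pmatrix}$ and $\iota(c):=-\frac12\log(1-c^2)$. The Mehler kernel is
$$\mathsf M_c(a,a'):=\frac{\phi_{R_c}(a,a')}{\phi(a)\phi(a')}=\exp\Big(\iota(c)+\iota'(c)\Big(aa'-c\,\frac{a^2+a'^2}2\Big)\Big).\tag{4}$$
For a positive definite $2\times2$ matrix $\Sigma$, define
$$\kappa(\Sigma):=\log\Big(\frac14\sum_{z,z'=\pm1}\frac{\phi_\Sigma(z,z')}{\phi(1)^2}\Big).$$

**Lemma 7.** *For $|c|<1$, we have $\kappa(R_c)\le\bar\kappa(c):=\iota(c)-\frac12c^2+\frac38c^6$.*

*Proof.* We may take $c\ge0$. With $x:=c/(1-c^2)$, formula (4) gives $\kappa(R_c)-\iota(c)=\log\cosh x-cx$.

If $c\le0.6$, then $x\le1$, and so
$$\log\cosh x\le\tfrac12x^2-\tfrac1{12}x^4+\tfrac1{45}x^6\le\tfrac12x^2-\tfrac{11}{180}x^4 .$$
Using $x-c=c^2x$ and then maximizing over $x^2$, we get
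$$\log\cosh x-cx+\tfrac12c^2\le\tfrac12c^4x^2-\tfrac{11}{180}x^4\le\tfrac{45}{44}c^8\le\tfrac38c^6 .$$

For $0.6\le c<1$, the claim is equivalent to $\chi(c)\le\psi(c)$, where
$$\chi(c):=\log(1+e^{-2x}),\qquad\psi(c):=\log2-\frac c{1+c}-\frac{c^2}2+\frac38c^6 .$$
Both functions are convex on this interval. For $\psi$, this follows from $\frac{45}4c^4>1$. For $\chi$, convexity amounts to $(1+e^{-2x})\,x''/x'^2\le2$, which holds because $1+e^{-2x}<1.2$ and
$$\frac{x''}{x'^2}=\frac{2c}{1+c^2}\cdot\frac{(3+c^2)(1-c^2)}{1+c^2}<1.6 .$$

Now $\chi(0.6)<0.143$, $\chi(0.8)<0.012$ and $\chi(1^-)=0$. The tangent to $\psi$ at $0.7$ exceeds $0.147$ at $0.6$ and $0.013$ at $0.8$. The tangent at $7/8$ exceeds $0.012$ at $0.8$ and $0.011$ at $1$. So on each of $[0.6,0.8]$ and $[0.8,1)$, a tangent to $\psi$ lies above the chord of $\chi$. ∎

The next lemma bounds the exponent contributed by two samples whose local overlaps are described by a vector $r$.

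**Lemma 8.** *Let $r\in[-1,1]^V$, and put $s_v:=(r_v+\delta)/2$ and $c_v:=(Ar)_v+(1-t_v)s_v$. Then*
$$\sum_v\big[\kappa(R_{c_v})-\iota(s_v)-\iota'(s_v)(r_v-s_v)+\delta r_v\big]\le\big(\tfrac12\delta^2+C\delta^4\big)n .$$

*Proof.* Write $\bar\kappa(c)=\sum_ja_jc^j$. The sum is over even $j\ge4$, all $a_j$ are positive, and $\sum_ja_j/j=\pi^2/24-3/16<0.2238$. Let $q(c):=\bar\kappa(c)/c$, which increases on $(0,1)$.

Put $b_v:=(1+t_v)/2$ and $c_v^0:=(Ar)_v+(1-b_v)r_v$. Then $c_v^0/b_v$ is a convex combination of coordinates of $r$. Hence
$$\bar\kappa(c_v^0)\le\bar\kappa(b_v)(c_v^0/b_v)^4\le q(b_v)\big[(Ar^4)_v+(1-b_v)r_v^4\big].$$
Sum over $v$. A vertex $u$ has $k$ neighbors in each higher layer, and $q$ is increasing. So, with $b=b_u$, the coefficient of $r_u^4$ is at most
$$2\int_b^1q+(1-b)q(b)=\sum_ja_j\Big[\frac2j(1-b^j)+(1-b)b^{j-1}\Big].$$
The bracket is largest at $b=\frac{j-1}{j+2}$, where it equals $(2+\epsilon_j)/j$ with $\epsilon_j:=(\frac{j-1}{j+2})^{j-1}$. We have $\epsilon_4=1/8$, and $\epsilon_j<0.1$ for $j\ge6$. As $a_4=1/4$, the coefficient is at most $2.1\cdot0.2238+0.025/16<0.472$.

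Next, $|c_v-c_v^0|\le\delta/2$, and both numbers have absolute value at most $1-1/(4\ell)$. In that range $|\bar\kappa'(c)|\le C|c|^3$. Also $\sum_v|c_v^0|^3\le2\sum_v|r_v|^3$, by Jensen's inequality. With Lemma 7, this gives
$$\sum_v\kappa(R_{c_v})\le\sum_v\big[0.472\,r_v^4+C\delta|r_v|^3+C\delta^4\big].\tag{5}$$

For the other terms we drop the subscript $v$. The function $-\iota(s)-\iota'(s)(r-s)+\delta r$ of $(r,\delta)$ equals $\frac12\delta^2-\frac38(r-\delta)^2$ plus terms of degree at least four. At $\delta=0$ it equals $-B(r)$, where
$$B(r):=\sum_{i\ge1}\Big(1+\frac1{2i}\Big)\Big(\frac r2\Big)^{2i}\ge\frac38r^2+\frac5{64}r^4+\frac7{384}r^6+\frac9{2048}r^8 .$$
Using $r^6\ge2r^4-r^2$ and $r^8\ge3r^4-2r^2$, we obtain
$$B(r)\ge0.3479\,r^2+0.1277\,r^4\ge0.003\,r^2+0.472\,r^4 .$$

Together with (5), this bounds the sum in the lemma by $\sum_v[\frac12\delta^2+\omega(r_v)]$, where
$$\omega(r):=-\tfrac38(r-\delta)^2+\tfrac38r^2-B(r)+0.472\,r^4+C\delta|r|^3+C\delta^4 .$$
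If $|r|\le375\delta$, then $\omega(r)\le C\delta^4$, because $B(r)\ge\frac38r^2$. If $|r|>375\delta$ and $\delta$ is small, then $\omega(r)\le\frac34\delta|r|-0.002\,r^2+C\delta^4\le C\delta^4$. ∎

We now set up the weights. The gradient of $\kappa$ is bounded on the convex set $\{\Sigma\succeq I/(4\ell)\}$. Fix $\Lambda=\Lambda(\ell)$ such that $\kappa$ is $\Lambda$-Lipschitz there for the norm $|\Sigma_{11}|+|\Sigma_{12}|+|\Sigma_{22}|$. Let
$$\mathcal F:=\{\Lambda A^\top\lambda:\lambda\in[-1,1]^V\}\subseteq[-\Lambda,\Lambda]^V .$$
For fixed $\eta>0$, at most $n/(D\eta^2)=o(n)$ singular values of $A$ exceed $\eta$. So $\mathcal F$ lies within distance $\Lambda\eta\sqrt n$ of a ball of radius $\Lambda\sqrt n$ in a subspace of dimension $o(n)$. Consequently,
$$\text{for each fixed }\eta>0,\ \mathcal F\text{ contains an }\eta\sqrt n\text{-net of itself of size }e^{o(n)}.\tag{6}$$

Let $\Theta(r):=2\iota(\frac{r+\delta}2)-\delta r$, so that $\Theta''\ge1/2$ on $[-1,1]$. For a real number $f$, let $r(f)$ minimize $\Theta(r)-fr$ over $[-1,1]$, and put
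$$s(f):=\frac{r(f)+\delta}2,\qquad\tau(f):=f-\Theta'(r(f))=f-\iota'(s(f))+\delta .$$
These three functions have absolutely bounded Lipschitz constants, and $|s(f)|\le3/4$. The optimality condition for $r(f)$ reads $\tau(f)r(f)=|\tau(f)|$.

Call $\xi\in\mathbb R^V$ *good* if $\sum_v\xi_v^4\le4n$ and
$$\Big|\sum_v\varphi(f_v)(\xi_v^2-1)\Big|\le\delta^3n\tag{7}$$
for every $f\in\mathcal F$ and each of the four functions $\varphi(f)=1$, $f$, $|\tau(f)|$ and $s(f)\iota'(s(f))$. The first two choices give
$$\big||\xi|^2-n\big|\le\delta^3n,\qquad\Lambda\|A(\xi^2-1)\|_1\le\delta^3n .$$

Let $z,z'$ be uniform on $\{\pm1\}^V$, independent of each other and of $L$. Put $\xi:=L^{-1}z$ and $\xi':=L^{-1}z'$. Define
$$W(\xi):=\prod_v\frac{\phi(\xi_v)}{\sqrt{1-t_v}\,\phi(1)},\qquad W^*(\xi):=W(\xi)\,\mathbf 1[\xi\text{ is good}],$$
$$Z:=\mathbb E_zW^*(\xi),\qquad Z_2:=\mathbb E_{z,z'}\Big[W^*(\xi)W^*(\xi')\prod_v\mathsf M_\delta(\xi_v,\xi_v')\Big].$$
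Both $Z$ and $Z_2$ are functions of $L$. We will expose the rows of $L$ and the signs one layer at a time, using
$$\sqrt{1-t_v}\,\xi_v=z_v-h_v,\qquad h_v:=\sum_{u\ne v}L_{vu}\xi_u .$$

**Lemma 9.** $\mathbb EZ\ge e^{-o(n)}$.

*Proof.* On $V_0$ we have $\xi_v=z_v$, and the corresponding factors of $W$ equal $1$. For any other $v$, given the lower layers, $h_v$ is Gaussian with variance $a_v:=(A\xi^2)_v\ge1/\ell$. The conditional density of $(z_v,\xi_v)$, multiplied by the $v$-th factor of $W$, is
$$\tfrac12\,\phi_{a_v}(h_v)\,\phi(\xi_v)/\phi(1).$$
If $a_v$ is replaced by $t_v$, this becomes the density of a uniform sign $z_v$ together with $\xi_v=\sqrt{1-t_v}\,z_v+\sqrt{t_v}\,g_v$, where $g_v$ is an independent standard Gaussian. Let $\Pi$ be the product of these laws over all $v$. Then
$$\mathbb EZ=\mathbb E_\Pi\Big[\mathbf 1[\xi\text{ is good}]\prod_{v\notin V_0}\frac{\phi_{a_v}(h_v)}{\phi_{t_v}(h_v)}\Big].$$

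Under $\Pi$, the $\xi_v$ are independent and uniformly subgaussian, with $\mathbb E\xi_v^2=1$ and $\mathbb E\xi_v^4\le3$. So $\sum\xi_v^4\le4n$ with probability $1-o(1)$. By Bernstein's inequality and (6), with probability $1-o(1)$ the bound (7) holds with $\delta^3n/2$ on a net of any fixed fineness. For a fine enough net, the Lipschitz property of $\varphi$ and the Cauchy–Schwarz inequality extend it to (7) on all of $\mathcal F$. Thus $\xi$ is good with probability $1-o(1)$.

Finally, $|\log(\phi_{a_v}(h_v)/\phi_{t_v}(h_v))|\le C|a_v-t_v|(1+h_v^2)$, and this has $\Pi$-mean at most $C/\sqrt D$. By Markov's inequality, the product is at least $e^{-o(n)}$ with probability at least $3/4$. ∎

**Lemma 10.** *For $k$ sufficiently large, $\mathbb EZ_2\le e^{C\delta^3n}$.*

*Proof.* For $f\in\mathcal F$, put $s_v:=s(f_v)$ and
$$\Sigma_v:=\sum_uA_{vu}\begin{pmatrix}\xi_u^2&\xi_u\xi_u'\\ \xi_u\xi_u'&\xi_u'^2\end{pmatrix}+(1-t_v)R_{s_v},\qquad T_f:=\sum_v\big[\kappa(\Sigma_v)-\log\mathsf M_{s_v}(\xi_v,\xi_v')\big].$$
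Note that $\Sigma_v\succeq I/(4\ell)$, and that $\Sigma_v$ is determined by the lower layers.

The $v$-th factors of $W(\xi)$ and $W(\xi')$, multiplied by $\mathsf M_{s_v}(\xi_v,\xi_v')$, give
$$\phi_{(1-t_v)R_{s_v}}(z_v-h_v,\,z_v'-h_v')/\phi(1)^2 .$$
Given the lower layers, $(h_v,h_v')$ is centered Gaussian, and its covariance is the first term of $\Sigma_v$. Averaging over it and over $z_v,z_v'$ therefore gives $e^{\kappa(\Sigma_v)}$. Hence, for each fixed $f$,
$$\mathbb E\big[W(\xi)W(\xi')e^{-T_f}\big]=1.\tag{8}$$

We claim that for all good $\xi,\xi'$ there is an $f\in\mathcal F$ with
$$T_f+\delta\,\xi^\top\xi'\le\big(\tfrac12\delta^2+C\delta^3\big)n.\tag{9}$$
Put $y_v:=\xi_v\xi_v'$. The function $\sum_v\Theta(r_v)+\Lambda\lambda^\top A(y-r)$ is convex in $r\in[-1,1]^V$ and linear in $\lambda\in[-1,1]^V$, so it has a saddle point $(r,\lambda)$. Take $f:=\Lambda A^\top\lambda$. Then $r_v=r(f_v)$ and $f^\top(y-r)=\Lambda\|A(y-r)\|_1$.

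By (7),
$$\sum_v\tau(f_v)(y_v-r_v)\le\sum_v|\tau(f_v)|\Big(\frac{\xi_v^2+\xi_v'^2}2-1\Big)\le\delta^3n .$$
Since $f_v=\iota'(s_v)-\delta+\tau(f_v)$, it follows that
$$\Lambda\|A(y-r)\|_1\le\sum_v(\iota'(s_v)-\delta)(y_v-r_v)+\delta^3n.\tag{10}$$

Define $c_v$ as in Lemma 8, so that $R_{c_v}\succeq I/(4\ell)$. The diagonal entries of $\Sigma_v-R_{c_v}$ are $(A(\xi^2-1))_v$ and $(A(\xi'^2-1))_v$. Its off-diagonal entry is $(A(y-r))_v$. Therefore
$$\sum_v\kappa(\Sigma_v)\le\sum_v\kappa(R_{c_v})+\Lambda\|A(y-r)\|_1+2\delta^3n.\tag{11}$$
By (4) and (7),
$$-\sum_v\log\mathsf M_{s_v}(\xi_v,\xi_v')\le\sum_v\big[-\iota(s_v)-\iota'(s_v)(y_v-s_v)\big]+\delta^3n.\tag{12}$$
Add (10), (11) and (12), and add $\delta\sum_vy_v$ to both sides. On the right, all terms in $y$ cancel. What remains is the sum in Lemma 8 plus $4\delta^3n$. This proves (9).

Replacing $f$ by $\tilde f$ changes $T_f$ by at most
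$$C\sum_v|f_v-\tilde f_v|(1+\xi_v^2+\xi_v'^2)\le C\sqrt n\,|f-\tilde f| .$$
So, after enlarging $C$, we may take $f$ in (9) from a fixed $\delta^3\sqrt n$-net $\mathcal N$ of size $e^{o(n)}$. For good $\xi,\xi'$, formula (4) also gives
$$\sum_v\log\mathsf M_\delta(\xi_v,\xi_v')\le\delta\,\xi^\top\xi'-\tfrac12\delta^2n+C\delta^3n .$$
Hence the quantity averaged in $Z_2$ is at most $e^{C\delta^3n}\sum_{f\in\mathcal N}W(\xi)W(\xi')e^{-T_f}$. Now apply (8). ∎

The two moment bounds give the approximation that we need.

**Proposition 11.** *For every $\ell\ge2$ and $\eta>0$ there is a $k_0$ such that the following holds for every $(\ell,k)$-layered graph with $k\ge k_0$. With probability at least $e^{-n}$, we can write*
$$LL^\top=\mathbb E_\mu[zz^\top]+S-S',$$
*where $\mu$ is a probability measure on $\{\pm1\}^V$, and $S,S'\succeq0$ have trace at most $\eta n$.*

*Proof.* When $Z>0$, let $\mu$ give $z$ a weight proportional to $W^*(L^{-1}z)$. This measure is invariant under $z\mapsto-z$.

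Let $g$ be standard Gaussian, and let $\nu$ be the law of $\sqrt\delta\,\xi+\sqrt{1-\delta}\,g$ when $z\sim\mu$. The density of $\nu$ with respect to the law of $g$ is $p(x)=\mathbb E_\mu\prod_v\mathsf M_{\sqrt\delta}(\xi_v,x_v)$. The semigroup property of the Mehler kernel gives
$$Z_2/Z^2=\mathbb E\,p(g)^2\ge1 .$$
In particular, $\mathbb EZ^2\le\mathbb EZ_2$. By Lemmas 9 and 10 and the Paley–Zygmund inequality, $Z\ge\frac12\mathbb EZ$ with probability at least $e^{-C\delta^3n}$. Applying Markov's inequality to $Z_2$ and enlarging $C$, we find an event of probability at least $e^{-C\delta^3n}$ on which $Z>0$ and $Z_2/Z^2\le e^{C\delta^3n}$.

On this event, the relative entropy of $\nu$ with respect to the law of $g$ is at most $\log\mathbb E\,p(g)^2\le C\delta^3n$. Let $\sigma_i\ge-1$ be the eigenvalues of $\mathbb E_\mu[\xi\xi^\top]-I$. The covariance matrix of $\nu$ has eigenvalues $1+\delta\sigma_i$, and Gaussians maximize entropy for a given covariance. Therefore
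$$C\delta^3n\ge\frac12\sum_i\big[\delta\sigma_i-\log(1+\delta\sigma_i)\big]\ge\frac{\delta^2}4\sum_{\sigma_i<0}\sigma_i^2 .$$
So $\mathbb E_\mu[\xi\xi^\top]=I+N'-N$, where $N'\succeq0$ and
$$0\preceq N\preceq I,\qquad\|N\|_F^2\le C\delta n.\tag{13}$$
Put $S:=LNL^\top$ and $S':=LN'L^\top$. The required identity holds, and it remains to bound the traces.

Let $\Psi(L)$ be the supremum of $\|LN^{1/2}\|_F$ over all $N$ satisfying (13). Then $\operatorname{tr}S\le\Psi(L)^2\le\sqrt{C\delta n}\,\|LL^\top\|_F$. The matrix $(\mathbb EL_{vu}^2)$ has row sums $1$ and column sums at most $2$. Expanding the square gives $\mathbb E\|LL^\top\|_F^2\le7n$, and so $\mathbb E\Psi\le C\delta^{1/4}\sqrt n$. Also $\mathbb E\|L\|_F^2=n$.

Both $\Psi(L)$ and $\|L\|_F$ are $1$-Lipschitz in the Frobenius norm, and the random entries of $L$ have variance $1/D$. By Gaussian concentration, outside an event of probability at most $4e^{-\delta^2nD/2}$,
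$$\operatorname{tr}S\le C\sqrt\delta\,n,\qquad\operatorname{tr}S'=n-\|L\|_F^2+\operatorname{tr}S\le C\sqrt\delta\,n .$$
Choose $\delta$ small, and then $k$ large. ∎

## 5. Asymptotics

We first show that errors of small trace have little effect on the volume root. For a graph on $n$ vertices, let
$$\mathscr T_\eta:=\{(S_{uv})_{uv\in E}:S\succeq0,\ \operatorname{tr}S\le\eta n\}.$$

**Lemma 12.** *For every $\varepsilon>0$ there is an $\eta>0$ such that, if $\Delta\ge1/\eta$ and $G$ has maximum degree at most $\Delta$, then*
$$\operatorname{vol}(\mathscr C(G)+\mathscr T_\eta-\mathscr T_\eta)\le e^{\varepsilon n\Delta}\operatorname{vol}\mathscr C(G).$$

*Proof.* We cover $\mathscr T_\eta$ by small cubes, using Maurey's empirical method (see [23]). Implied constants are absolute. For $x\in(0,1)$, the number of vectors in $\mathbb Z^N$ of $\ell_1$-norm at most $R$ is at most
$$x^{-R}\Big(\frac{1+x}{1-x}\Big)^N.\tag{14}$$

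Let $S\succeq0$ have trace at most $\eta n$. Draw a Gaussian vector with covariance $S$. Round its coordinates, independently and without bias, to adjacent multiples of $\sqrt\eta$, and call the result $\zeta$. For $u\ne v$, the product $\zeta_u\zeta_v$ has mean $S_{uv}$ and standard deviation $O(S_{uu}+S_{vv}+\eta)$. Also $\mathbb E\|\zeta\|_1\le2n\sqrt\eta$.

Take $J:=\lceil\eta\Delta\rceil$ independent copies $\zeta^j$. By Markov's inequality, some outcome satisfies
$$\sum_j\|\zeta^j\|_1\le6nJ\sqrt\eta,\qquad\sum_{uv\in E}\Big|S_{uv}-\frac1J\sum_j\zeta_u^j\zeta_v^j\Big|=O\big(n\sqrt{\eta\Delta}\big).$$
By (14) with $x=1/2$, there are $e^{O(\eta n\Delta)}$ possible arrays $(\zeta^j)$.

Round the error on each edge toward zero, to a multiple of $a:=\eta^{1/4}/\sqrt\Delta$. The multipliers form an integer vector of $\ell_1$-norm $O(\eta^{1/4}n\Delta)$. Apply (14) with $x=\eta^{1/4}$. It follows that $\mathscr T_\eta-\mathscr T_\eta$ is covered by $\exp(O(\eta^{1/4}\log\frac1\eta)\,n\Delta)$ translates of $[0,4a]^E$.

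Adding the sides of this cube one at a time, and then using Lemma 4, we get
$$\operatorname{vol}(\mathscr C(G)+[0,4a]^E)=\sum_{F\subseteq E}(4a)^{|F|}\operatorname{vol}\mathscr C(G-F)\le\Big(\frac{1+12\eta^{1/4}/\theta}{1-\theta}\Big)^m\operatorname{vol}\mathscr C(G).$$
Take $\theta=\eta^{1/8}$, with $\eta$ small. ∎

We can now prove the main result.

**Theorem 13.** *For every $\varepsilon>0$ there is a $\Delta_0$ such that, for $\Delta\ge\Delta_0$, every graph $G$ with $m\ge1$ edges and maximum degree at most $\Delta$ satisfies*
$$\operatorname{vol}(\mathscr C(G))^{1/m}\ge(1-\varepsilon)\,\gamma/\sqrt\Delta .$$
*For $G=K_{\Delta+1}$, the left side is at most $(1+\varepsilon)\gamma/\sqrt\Delta$.*

*Proof.* The last statement follows from (1) and (3). For the lower bound, let $\varepsilon\in(0,1)$, and take $\eta$ from Lemma 12. We choose $\ell\ge4$ large in terms of $\varepsilon$, and then let $\Delta$ be large.

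*Step 1: we may assume that $m\ge n\Delta/4$.* Discard isolated vertices. Take one copy of $G$ for each $a\in\prod_v\{1,\dots,\lfloor\Delta/d_v\rfloor\}$. Identify the vertex $v$ of copies $a$ and $a'$ whenever $a$ and $a'$ differ only in coordinate $v$.

Two copies share at most one vertex, so the new graph is simple. Its degrees lie in $(\Delta/2,\Delta]$. Its cut polytope is contained in the product of the cut polytopes of the copies, so its volume root is no larger than that of $G$. Below we also replace $G$ by disjoint copies of itself, which leaves the volume root unchanged.

*Step 2: embedding in a layered graph.* Put $k:=\lceil\Delta/\ell+\Delta^{2/3}\rceil$, so that $D=k\ell=(1+o(1))\Delta$. Replace $G$ by $\ell^n$ disjoint copies, one for each coloring of its vertices with $0,\dots,\ell-1$. Keep an edge if its ends have different colors and each end has at most $k$ neighbors of the color of the other end.

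Let $F$ be the set of remaining edges. By Chebyshev's inequality, $|F|\le2m/\ell$ for large $\Delta$. By symmetry, the color classes have equal size, and the kept edges are equally distributed among the pairs of colors.

Between each two classes, add auxiliary edges, allowing parallel ones, until the bipartite graph of kept and auxiliary edges is $k$-regular. To remove parallel edges, take $k+1$ copies of the whole graph, indexed by $\mathbb Z_{k+1}$. Give the auxiliary edges joining the same pair $u,v$ distinct labels $j\in\{1,\dots,k\}$. If $u$ has the lower color, let the edge labelled $j$ join $u$ in copy $i$ to $v$ in copy $i+j$, for every $i$.

The result is a simple $(\ell,k)$-layered graph that contains $G':=G-F$ as a spanning subgraph. Here $G$, $F$, $n$ and $m$ now refer to the union of all the copies. The graph $G'$ has $m'\ge n\Delta/8$ edges.

*Step 3: the volume for $G'$.* Apply Proposition 11 to the layered graph. With probability at least $e^{-n}$, the entries of $LL^\top$ on $E(G')$ form a point of
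$$\mathscr K:=\mathscr C(G')+\mathscr T_\eta-\mathscr T_\eta .$$
Fix the entries of $L$ on the auxiliary edges so that the conditional probability is still at least $e^{-n}$. Let $\Omega\subset\mathbb R^{m'}$ be the corresponding set of values of the remaining entries, which are independent $N(0,1/D)$ variables.

The ball of squared radius $(1-\varepsilon)m'/D$ has probability at most $e^{-\varepsilon^2m'/4}\le\frac12e^{-n}$. Bounding the Gaussian density outside this ball gives
$$\operatorname{vol}\Omega\ge\tfrac12e^{-n}\big(2\pi e^{1-\varepsilon}/D\big)^{m'/2}.$$

By (2), the map from $\Omega$ into $\mathscr K$ is triangular and injective. Its Jacobian is the product, over the edges of $G'$, of $\sqrt{1-t_u}$, where $u$ is the end in the lower layer. This product equals $e^{-\beta_\ell m'}$, where
$$\beta_\ell:=-\binom\ell2^{-1}\sum_{i=0}^{\ell-1}\frac{\ell-1-i}2\log\Big(1-\frac i\ell\Big)\ \longrightarrow\ -\int_0^1(1-t)\log(1-t)\,dt=\frac14$$
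as $\ell\to\infty$. Choose $\ell$ with $\beta_\ell\le\frac14+\varepsilon$. Since $\sqrt{2\pi e}\,e^{-1/4}=\gamma$ and $n\Delta\le8m'$, Lemma 12 gives, for large $\Delta$,
$$\operatorname{vol}(\mathscr C(G'))^{1/m'}\ge e^{-10\varepsilon}\gamma/\sqrt\Delta .$$

*Step 4: restoring $F$.* Lemma 4 with $\theta=\varepsilon$ yields
$$\operatorname{vol}(\mathscr C(G))^{1/m}\ge(1-\varepsilon)\,e^{-10\varepsilon}\Big(\frac{\varepsilon}{3\gamma}\Big)^{2/\ell}\frac\gamma{\sqrt\Delta}.$$
For large $\ell$, the third factor is at least $1-\varepsilon$. As $\varepsilon$ was arbitrary, the theorem follows. ∎

With Lemma 1, this answers the question of the introduction.

**Corollary 14.** *Take infima over all graphs with at least one edge and maximum degree at most $\Delta$. As $\Delta\to\infty$,*
$$\inf_G\operatorname{vol}(\mathscr P(G))^{1/d}\sim\frac{\gamma}{4\sqrt\Delta},\qquad\inf_G\left(\frac{\operatorname{vol}\mathscr P(G)}{\operatorname{vol}\mathscr Q(G)}\right)^{1/d}\sim\frac{\gamma}{2\sqrt\Delta}=\sqrt{\frac{\pi\sqrt e}{2\Delta}} .$$
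*The clique $K_{\Delta+1}$ attains both infima up to a factor $1+o(1)$.*

*Proof.* Lemma 1 with $\theta=\varepsilon$ and Theorem 13 give
$$\operatorname{vol}\mathscr P(G)\ge\varepsilon^n\Big(\frac{(1-\varepsilon)^2\gamma}{4\sqrt\Delta}\Big)^m,\qquad\operatorname{vol}\mathscr Q(G)\le2^{-m}.$$
For large $\Delta$ we have $\varepsilon\ge\gamma/\sqrt\Delta$, and both lower bounds follow on taking $d$-th roots. For $K_{\Delta+1}$ we have $n/m=2/\Delta$. So Lemma 1, with $\theta$ fixed but arbitrarily small, and the last statement of Theorem 13 give the matching upper bounds. ∎

Not all regular graphs share the asymptotic value of the clique. Let $G$ be $\Delta$-regular and bipartite. Choose uniform signs on one side, and let each sign on the other side be an arbitrary random function of its neighbors. This shows that $\mathscr C(G)$ contains a product of $m/\Delta$ copies of the zonotope $2^{-\Delta}\sum_{z\in\{\pm1\}^\Delta}[-z,z]$. That zonotope has volume $2^\Delta\,\mathbb E|\det B|/\Delta!$, where $B$ is a uniformly random $\Delta\times\Delta$ sign matrix. Tao and Vu [22] proved that $|\det B|\ge\sqrt{\Delta!}\,e^{-o(\Delta)}$ with probability $1-o(1)$. Hence
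$$\operatorname{vol}(\mathscr C(G))^{1/m}\ge(1-o(1))\,2\sqrt{e/\Delta},$$
and $2\sqrt e\approx3.297$ exceeds $\gamma$.

## 6. Future work

We conjecture that the exact inequality of Theorem 3 holds for the boolean quadric polytope too:
$$\operatorname{vol}\mathscr P(G)\ge\prod_v\operatorname{vol}(\mathscr P(K_{d_v+1}))^{1/(d_v+1)}.$$
For regular graphs, Corollary 14 proves this up to a factor $e^{o(d)}$ as the degree grows. A first step toward the exact statement would be to show that every asymptotically extremal graph is close to a disjoint union of cliques.

It would also be good to know the best constants in Theorem 5 when $\rho(G)$ is large. Cliques give $\gamma/\sqrt2\approx2.28$, while our upper bound is about $4.87$. The maximum seems likely to involve the ground-state energy of a spin glass, as that energy does for extremal cuts of sparse random graphs [9].

Finally, our measure $\mu$ is not produced efficiently. We do not know whether sign vectors with the correlations in Proposition 11 can be sampled in polynomial time. Rounding by the signs of a Gaussian vector is efficient, but it loses the factor $2/\pi$, as it does in optimization [5].
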